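# The Price of Individual Optimality in Voltage Unbalance Attenuation by Parallel Inverters

Claude

*Autonomous unpublished manuscript*

**Abstract**—The current with which one inverter minimizes the negative-sequence voltage at its point of common coupling (PCC), under limits on current and on absorbed active power, is known exactly. This paper asks how much of that optimality survives when several inverters share the PCC and each is optimal for the grid it sees. We use the nonlinear steady-state model of a Thévenin grid with known impedance $R+jX$, where $R,X>0$, and put $\alpha=\arctan(R/X)$. Individually optimal inverters always deliver at least the fraction $2-\sec(\alpha/2)$ of the jointly optimal voltage reduction, and two inverters attain this bound. The worst-case loss approaches 41% in resistive grids. We then find the best rule among all those whose steady-state current depends only on the PCC voltage, the grid impedance and the inverter's own limits. Its worst-case fraction is exactly $\cos h^\star$, where $4\arctan(\sin h^\star)-h^\star=\alpha$. This exceeds 77%, and it is reached by deliberately leaving absorption capability unused. If the inverters also know the phase of the uncompensated voltage, a rule without communication makes every equilibrium jointly optimal.

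## I. Introduction

Negative-sequence voltage heats machines and disturbs converters, and inverter-based resources are increasingly expected to reduce it. In a grid with resistance, doing so efficiently requires absorbing active power. A battery inverter can absorb power, whereas a photovoltaic inverter without storage essentially cannot. The two kinds are often connected to the same bus.

For a single inverter the problem is solved. With only a current limit, and when the unbalance cannot be cancelled, the optimum is full current at the grid impedance angle [2]–[4]. Guo, Pal and Jabr [1] added the active power and feasibility constraints and obtained the global optimum. It has three stages: full mitigation (O1), full current at the impedance angle (O2), and full current at the absorption limit (O3). They left the coordination of several inverters for future work. Cooperative schemes such as [5], [6] address how the compensation effort is shared.

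Limits of local control have been studied mainly for positive-sequence Volt/VAR regulation. Certain classes of local rules can fail to meet voltage limits [7], [8], and the cost of strategic behavior has been bounded in a linearized model [9]. More recently, current-limited converters that each solve their own optimization problem were shown to have a Nash equilibrium [10]. We know of no bound on the quality of such equilibria for unbalance attenuation.

The first question of this paper is therefore: *if every inverter at a PCC sits at the optimum of [1], is the plant optimal?* One might expect so, since all of them minimize the same number. However, an inverter that changes its current also rotates the PCC voltage, and this changes which currents the others can carry without absorbing too much power. The second question is: *if the individual optimum is the wrong rule for a shared PCC, what is the right one?*

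The contributions are as follows. All three concern steady states at a common PCC with known grid impedance.

1. We determine the exact worst-case efficiency of individually optimal inverters, the plants in which no loss occurs, and the current oversizing that offsets the loss (Theorem 1 and Corollary 1).
2. We determine the best worst-case efficiency of any rule that uses only the PCC voltage, the grid impedance and the inverter's own limits, and give a rule that attains it (Theorem 2).
3. We show that one more piece of information, the phase of the grid voltage, removes the loss (Theorem 3).

Two propositions add a bound for networks in which full mitigation is feasible, and a convergence result for first-order current dynamics when it is not.

Relative to [1]–[4], the results cover any number of inverters with arbitrary limits. Relative to [7]–[10], they give matching upper and lower bounds without linearization. Three ideas are borrowed from game theory: comparing the worst equilibrium with the optimum [11], offsetting the loss by extra capacity [12], and designing local objectives to improve the worst equilibrium [13].

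Section II states the problem and Section III gives the optimality analysis. Section IV treats implementation, Section V gives numerical values, and Section VI concludes. The proofs are in the Appendices.

## II. Problem Statement

### A. System Model

A *plant* consists of $n\ge1$ inverters at one PCC. The grid is a negative-sequence source of magnitude $V_g>0$ behind $R+jX$, with $Z=|R+jX|$. The PCC voltage has magnitude $V\ge0$ and leads the source by $\theta$. As in [1], currents are expressed in the negative-sequence dq-frame aligned with the PCC voltage. Inverter $k$ must satisfy

$$
I_{d,k}^2+I_{q,k}^2\le \overline I_k^{\,2},\qquad \underline P_k\le \tfrac32VI_{d,k}\le\overline P_k, \tag{1}
$$

where $\overline I_k>0$ and $\underline P_k\le0<\overline P_k$.

### B. Physics of Parallel Attenuation

Kirchhoff's voltage law reads

$$
V+\sum_k d_k=V_ge^{j\theta},\qquad d_k:=(X+jR)(I_{q,k}+jI_{d,k}). \tag{2}
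$$

Define

$$
\alpha:=\arctan\frac RX,\qquad a_k:=Z\overline I_k,\qquad p_k:=-\tfrac23Z\underline P_k,\qquad S:=\sum_k a_k .
$$

The current limit is $|d_k|\le a_k$. Full current at *angle* $b$ means $d_k=a_ke^{jb}$, that is,

$$
I_{d,k}=-\overline I_k\sin(\alpha-b),\qquad I_{q,k}=\overline I_k\cos(\alpha-b). \tag{3}
$$

Thus $b=0$ is stage O2 and $b=\alpha$ is purely reactive current. For $V>0$, the angles in $[0,\alpha]$ that respect the absorption limit form the interval $[\beta_k(V),\alpha]$, where

$$
\sin\big(\alpha-\beta_k(V)\big)=\min\Big\{\sin\alpha,\ \frac{p_k}{a_kV}\Big\}. \tag{4}
$$

### C. Joint Optimum and Local Rules

The joint problem is

$$
\mathbf P:\quad \min V\quad\text{over the currents, }\theta\text{ and }V\ge0,\quad\text{s.t. (1), (2)}.
$$

Its optimal value is denoted by $V^\star$.

A *local rule* assigns to every $V>0$ and every set of data $(R,X,\overline I_k,\underline P_k,\overline P_k)$ a nonempty set of currents satisfying (1). No continuity is required. This form includes steady-state characteristics of droop and saturated integral control in the PCC frame. It excludes rules that know the grid voltage or the other inverters, and rules that keep probing the grid.

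An *equilibrium* is a feasible point of $\mathbf P$ at which either $V=0$ or every inverter obeys the rule. For fixed $R$ and $X$, the *guarantee* of a rule is

$$
\Gamma:=\inf\frac{V_g-V}{V_g-V^\star}, \tag{5}
$$

where the infimum is over all plants of all sizes, all $V_g>0$ and all equilibria.

The rules of main interest have a *floor* $h\in[0,\alpha]$:

$$
d_k=a_ke^{jb_k},\qquad b_k=\max\{h,\beta_k(V)\}. \tag{6}
$$

For a constant floor an equilibrium always exists. If $V_g\le S$, one can take $V=0$. Otherwise the intermediate value theorem applies to $|V+\sum_kd_k|$.

We assume the following throughout.

- The grid has $R>0$ and $X>0$, so $0<\alpha<\pi/2$, and the inverters know $R$ and $X$.
- As in [1], only fundamental-frequency negative-sequence quantities are modeled, and the inverters are lossless.
- Except in Section III-E, the impedance between the inverters is negligible.

## III. Optimality Analysis

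### A. The Joint Optimum

We first describe the benchmark. Write $t_+=\max\{t,0\}$. For $V>0$, let $\vartheta(V)\in[0,\alpha)$ solve

$$
V\sin\vartheta=\sum_k a_k\sin\big((\beta_k(V)-\vartheta)_+\big). \tag{7}
$$

There is exactly one root, because the left side increases strictly from zero, while the right side is nonincreasing and vanishes at $\alpha$. Put

$$
G(V):=\Big|V+\sum_k a_ke^{j\max\{\vartheta(V),\,\beta_k(V)\}}\Big|. \tag{8}
$$

*Lemma 1:* For $V>0$, the currents in (8) are the unique maximizer of $|V+\sum_kd_k|$ subject to (1). The function $G$ is locally Lipschitz, $G(0^+)=S$, and $G'\ge\cos\alpha$ almost everywhere. Consequently, $V^\star=0$ if $V_g\le S$, and $V^\star=G^{-1}(V_g)<V_g$ otherwise.

### B. Individually Optimal Inverters

Let **R1** be the rule (6) with $h=0$. For $n=1$, equation (7) gives $\vartheta\le\beta_1$. So, by Lemma 1, R1 is the optimum of [1] written as a feedback law.

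In a plant, inverter $k$ sees the impedance $R+jX$ and a Thévenin source of magnitude $|V+d_k|$, formed by the grid and the other currents. Lemma 1 with $n=1$ then shows that the equilibria of R1 are exactly the operating points at which every inverter is globally optimal for the source it sees.

*Theorem 1:* The guarantee of individually optimal inverters is

$$
\Gamma(\mathrm{R1})=2-\sec\frac\alpha2, \tag{9}
$$

and it is attained with two inverters. For a given plant, all equilibria of R1 are jointly optimal for all $V_g$ if and only if $\underline P_k/\overline I_k$ is the same for every $k$.

The extremal plant has one inverter with ample storage and one with none. Together they could cancel the unbalance, yet they can rest at $V=(\sec(\alpha/2)-1)V_g$, where neither can improve alone. The loss does not depend on selecting a bad equilibrium among several: Appendix C shows that (9) is also approached by plants whose equilibrium is unique.

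*Corollary 1:* Multiply every current limit by $\sec(\alpha/2)$ and keep the power limits. Then every equilibrium of R1 has a voltage at most $V^\star$ of the original plant. No smaller factor works for all plants.

### C. The Best Local Rule

Let $h^\star\in(0,\pi/2)$ solve

$$
4\arctan(\sin h^\star)-h^\star=\alpha. \tag{10}
$$

The left side is strictly concave on $[0,\pi/2]$, with end values $0$ and $\pi/2$. Hence $h^\star$ is unique and $h^\star<\alpha$. Let **R2** be the rule (6) with $h=h^\star$.

*Theorem 2:* Every local rule satisfies

$$
\Gamma\le\cos h^\star, \tag{11}
$$

and R2 attains equality.

For every $R/X$ we have $\cos h^\star>0.774$, whereas (9) tends to $2-\sqrt2\approx0.586$ as $R/X\to\infty$. For small $\alpha$, $h^\star\sim\alpha/3$. An inverter with storage should then turn its current about one third of the way from the impedance angle toward purely reactive current.

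Turning all the way is too much. The purely reactive rule $h=\alpha$ has $\Gamma=\cos\alpha$. Indeed, for $V>0$ the real part of (2) gives $V_g-V\ge S\cos\alpha$, while $V_g-V^\star\le S$. A single small inverter with ample storage makes both inequalities asymptotically tight.

### D. Geometric Illustration

For a floor $h$, put

$$
m:=\frac{\alpha+h}2,\qquad w:=\frac{\alpha-h}2,\qquad \epsilon:=\frac{1-\cos w}{\cos m}. \tag{12}
$$

Take $V_g=S=1$, so that full mitigation is just feasible. If some inverters operate at angle $h$ and the rest at angle $\alpha$, then $\sum_kd_k$ lies on the chord from $e^{jh}$ to $e^{j\alpha}$. By (2), $V$ is the horizontal distance from this point to the unit circle. Its largest value is $\epsilon$.

Raising the floor shortens the chord, but it costs a lone small inverter the fraction $1-\cos h$. Equation (10) balances the two losses. It says $\sin h^\star=\tan(m/2)$, and expanding $\cos w=\cos(m-h)$ then gives

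$$
\epsilon=\sec\frac\alpha2-1\ \text{ for R1},\qquad \epsilon=1-\cos h^\star\ \text{ for R2}. \tag{13}
$$

The main work is to show that no other plant is worse. The difficulty is that $\beta_k$ falls with $V$, so the joint optimum can use angles that are forbidden at the equilibrium.

### E. Extension to Networks

The constants (13) persist in networks when full mitigation is feasible. Consider a connected network of lines and impedance loads, with ideal sources at some buses and inverters at others. Suppose every branch has an impedance angle in $[\phi,\pi/2]$, where $\phi=\pi/2-\alpha$. For a bus voltage vector $U$, put $\|U\|^2=\sum_e|y_e||\Delta_eU|^2$, where $y_e$ is the admittance of branch $e$ and $\Delta_eU$ is the voltage across it.

*Proposition 1:* Suppose some currents within the current limits make the voltage zero at every inverter bus. Let $U^0$ be the resulting voltage vector and $U^{\rm off}$ the vector with all inverters off. If each inverter applies R1, or each applies R2, to its own terminal voltage, then every steady state $U$ satisfies

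$$
\|U-U^0\|\le\epsilon\,\|U^{\rm off}-U^0\|,
$$

with the corresponding $\epsilon$ from (13).

The chord example shows that this constant cannot be lowered.

## IV. Implementation

### A. Controller Design

By (3) and (4), the rule (6) sets

$$
I_{d,k}=\max\Big\{-\overline I_k\sin(\alpha-h),\ \frac{2\underline P_k}{3V}\Big\},\qquad I_{q,k}=\sqrt{\overline I_k^{\,2}-I_{d,k}^2}.
$$

Passing from R1 to R2 changes one constant.

To exceed (11), an inverter needs more information. The controller of [1] records the phase of the grid voltage during a few cycles of zero injection. It uses this phase in O1 and O2 because the angle of a small PCC voltage is hard to measure. That controller selects its stage for one inverter, and it should not be confused with the feedback law R1.

The recorded phase has a second use. Suppose all inverters record it before any of them injects, and the grid voltage then stays constant. Each inverter can then measure $\theta$. Let **R3** be the rule (6) with the variable floor $h=\min\{\theta_+,\alpha\}$.

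*Theorem 3:* For every plant and every $V_g$, R3 has an equilibrium, and all its equilibria are jointly optimal.

For one inverter in stage O2, the PCC frame and the grid frame coincide in steady state. In a plant they differ, and choosing the grid frame raises the guarantee from (9) to one.

### B. Convergence

*Proposition 2:* Let $S<V_g$. Suppose (2) holds at every instant, and each current phasor follows its reference through a first-order lag with a common time constant. Under R1, R2 or R3, and from any initial currents within the current limits, the PCC voltage phasor approaches the set of equilibrium voltage phasors. In particular, $V\to V^\star$ under R3.

In this model the power limits are imposed on the references. We make no convergence claim for $S\ge V_g$, or for models with phase-locked-loop or line dynamics.

## V. Validation

The values below are evaluations of the steady-state formulas, not time-domain simulations.

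### A. Worst-Case Guarantees

| $R/X$ | Purely reactive | R1 | R2 | $h^\star$ | R3 |
|---|---|---|---|---|---|
| 1/3 | 0.949 | 0.987 | 0.994 | 6.2° | 1 |
| 1 | 0.707 | 0.918 | 0.962 | 15.8° | 1 |
| 2 | 0.447 | 0.824 | 0.917 | 23.5° | 1 |
| $\to\infty$ | 0 | 0.586 | 0.775 | 39.2° | 1 |

### B. Storage Can Increase the Unbalance

Take the test grid of [1], with $Z=0.1$ pu and $R/X=2$, and let $V_g=0.32$ pu. Connect two inverters with $\overline I_k=1.5$ pu. Without storage, R1 is jointly optimal and gives $V=0.040$ pu.

Now let the first inverter absorb up to $0.3$ pu. The joint optimum, which R3 attains, improves to $0.037$ pu. Under R1, however, the voltage *rises* to

$$
\sqrt{0.32^2-(0.15\sin\alpha)^2}-0.15(1+\cos\alpha)=0.073\ \text{pu}.
$$

R2 gives $0.050$ pu. For a single optimal inverter, more absorption capability can never hurt. Here it increases the residual unbalance by more than 80%.

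## VI. Conclusion

This paper determined the worst-case efficiency of unbalance attenuation by parallel inverters at one PCC, in steady state and with known grid impedance. Three facts were established.

1. Individually optimal inverters guarantee exactly the fraction $2-\sec(\alpha/2)$ of the optimal voltage reduction. A loss can occur only when absorption limits are not proportional to current limits.
2. The best local rule guarantees exactly $\cos h^\star$. It does so by being suboptimal for a lone inverter with storage.
3. Knowing the phase of the grid voltage suffices for joint optimality without communication.

Sharp guarantees for networks in which full mitigation is infeasible remain open.

## Appendix A: Proof of Lemma 1

Fix $V>0$ and drop the upper power limits. The maximizer found below has $I_{d,k}\le0$, so it satisfies them. A maximizer exists by compactness. Let $\vartheta$ be the argument of its sum $V+\sum_kd_k$. We have

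$$
e^{-j\alpha}\Big(V+\sum_kd_k\Big)=V\cos\alpha+Z\sum_kI_{q,k}+j\Big(Z\sum_kI_{d,k}-V\sin\alpha\Big).
$$

If some $I_{q,k}$ were negative, replacing all of them by their absolute values would increase the modulus. So all $I_{q,k}\ge0$, and we may take $|\vartheta-\alpha|<\pi/2$.

Each $d_k$ maximizes $\operatorname{Re}(e^{-j\vartheta}d_k)$ over its admissible set, since otherwise the modulus could be increased. For $|\vartheta-\alpha|<\pi/2$, this linear function has the unique maximizer $a_ke^{jb_k}$, where

$$
b_k=\max\Big\{\vartheta,\ \alpha-\arcsin\min\Big\{1,\frac{p_k}{a_kV}\Big\}\Big\}.
$$

The definition of $\vartheta$ gives $V\sin\vartheta=\sum_ka_k\sin(b_k-\vartheta)$. The right side is nonnegative, so $\vartheta\ge0$. It vanishes if $\vartheta\ge\alpha$, while the left side does not, so $\vartheta<\alpha$. Hence $b_k=\max\{\vartheta,\beta_k\}$ and (7) holds. This proves the first assertion.

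It follows that $G(V)=\max_{0\le t\le\alpha}H(V,t)$, where

$$
H(V,t)=V\cos t+\sum_ka_k\cos\big((\beta_k(V)-t)_+\big).
$$

Indeed, each $H(V,t)$ is the projection of an admissible sum on the direction $t$, and equality holds at $t=\vartheta(V)$.

Each $\beta_k$ is locally Lipschitz, with $\beta_k'=\tan(\alpha-\beta_k)/V$ wherever $\beta_k>0$. So $G$ is locally Lipschitz. At almost every $V$, using (7),

$$
\begin{aligned}
G'&=\cos\vartheta-\sum_ka_k\sin\big((\beta_k-\vartheta)_+\big)\frac{\tan(\alpha-\beta_k)}V\\
&\ge\cos\vartheta-\sin\vartheta\tan(\alpha-\vartheta)=\frac{\cos\alpha}{\cos(\alpha-\vartheta)}\ge\cos\alpha .
\end{aligned}
$$

Also $V<|V+Se^{j\alpha}|\le G(V)\le V+S$, so $G(0^+)=S$.

Finally, $V=0$ is feasible exactly when $V_g\le S$. Any feasible $V>0$ satisfies $V_g\le G(V)$, and the currents in (8) attain equality. This gives $V^\star$. ∎

We record three facts for later use.

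- The linear maximization above, with direction $0$, shows that $a_k\cos\beta_k(V)$ is the largest admissible value of $\operatorname{Re}d_k$.
- Therefore

$$
G(V)^2\le V^2+2V\sum_ka_k\cos\beta_k(V)+S^2. \tag{14}
$$

- The derivative of $V\cos\beta_k(V)$ is $\cos\alpha/\cos(\alpha-\beta_k)$ where $\beta_k>0$, and it is $1$ in the interior of the set where $\beta_k=0$. Thus, almost everywhere,

$$
\big(V\cos\beta_k(V)\big)'\ge\cos\alpha. \tag{15}
$$

## Appendix B: Proof of the Lower Bounds in Theorems 1 and 2

Let $h\in\{0,h^\star\}$, use the notation (12), and put $\gamma:=1-\epsilon$. By (13), $0<\gamma\le\cos h$.

*Lemma 2:* Every equilibrium of (6) satisfies $V_g-V\ge\gamma(V_g-V^\star)$.

**Reduction.** Scale so that $V_g=1$. We must show $V\le\epsilon+\gamma V^\star$, so assume $V>\epsilon$. Since $\operatorname{Re}d_k>0$, we have $V<1$. Define $s\in(0,1)$ by $V=\epsilon+\gamma s$. By Lemma 1, it suffices to prove $G(s)\le1$. Put

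$$
\rho=\frac s{1-s},\qquad c_k=\frac{a_k}{1-s},\qquad \tau=\sum_kc_k-1,
$$

$$
W=\epsilon+\sum_kc_ke^{jb_k},\qquad q=1-\operatorname{Re}W .
$$

Since $V/(1-s)=\rho+\epsilon$, equation (2) gives $|\rho+W|=1+\rho$. Hence

$$
q\ge0,\qquad |W|^2-1=2\rho q. \tag{16}
$$

By (14), $G(s)\le1$ follows from

$$
\tau\Big(1+\frac\tau2\Big)\le\rho\Big(1-\sum_kc_k\cos\beta_k(s)\Big).
$$

If $\tau\le0$, the left side is nonpositive and the right side is nonnegative. So assume $\tau>0$. After multiplication by $\gamma$, the inequality to be proved is

$$
\gamma\tau\Big(1+\frac\tau2\Big)+\sum_kc_k\delta_k\le\rho q,\qquad \delta_k:=\rho\big(\gamma\cos\beta_k(s)-\cos b_k\big). \tag{17}
$$

For $b\in[h,\alpha]$, define

$$
\xi(b):=\cos(b-m)-\cos w=2\sin\frac{\alpha-b}2\,\sin\frac{b-h}2\ge0,
$$

and let $\sigma:=\tau+\sum_kc_k\xi(b_k)/\cos w\ge\tau$. Because $\epsilon\cos m=1-\cos w$,

$$
\operatorname{Re}(e^{-jm}W)=1+\sigma\cos w. \tag{18}
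$$

Finally, let $x=\tan(m/2)$. For $r>0$, define $\eta(r)\in(0,m)$ and $K(r)$ by

$$
\tan\frac{\eta(r)}2=\frac x{1+r},\qquad K(r):=\frac{r\sin\eta(r)}{\sin(m-\eta(r))}=\frac{1+x^2}{1+x^2/(1+r)}.
$$

The last equality follows from the half-angle formulas. It shows that $K$ is increasing and $K\ge1$.

Inequality (17) follows from Claims 1–3.

*Claim 1:* $\gamma\sigma(1+\sigma/2)\le\rho q$.

*Proof:* By (18), $\operatorname{Re}\big(e^{-jm}(W+\epsilon\sigma)\big)=1+\sigma$, so $|W+\epsilon\sigma|\ge1+\sigma$. Since $\operatorname{Re}W\le1$,

$$
|W|^2-1\ge2(1-\epsilon)\sigma+(1-\epsilon^2)\sigma^2\ge\gamma(2\sigma+\sigma^2).
$$

Now apply (16). ∎

*Claim 2:* $K(\rho)\,\sigma\cos w\le\rho q$.

*Proof:* Let $\eta=\eta(\rho)$. The inequality $\operatorname{Re}\big(e^{-j\eta}(\rho+W)\big)\le1+\rho$ gives

$$
\operatorname{Im}W\le(1+\rho)\tan\frac\eta2+q\cot\eta=x+q\cot\eta .
$$

Using (18) and $\cos m+x\sin m=1$, we obtain

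$$
\sigma\cos w=(1-q)\cos m+\sin m\operatorname{Im}W-1\le q\,\frac{\sin(m-\eta)}{\sin\eta}=\frac{\rho q}{K(\rho)}.\qquad ∎
$$

*Claim 3:* $\delta_k\le K(\rho)\,\xi(b_k)$ for every $k$.

*Proof:* Drop the index $k$. If $\cos b\ge\gamma$, then $\delta\le0$ and we are done. Otherwise $b>h$, so $b=\beta(V)$. Integrating (15) from $s$ to $V$ and dividing by $1-s$ gives

$$
\rho\cos\beta(s)\le(\rho+\epsilon)\cos b-\epsilon\cos\alpha .
$$

Together with $\cos\beta(s)\le1$, this yields

$$
\delta\le\min\big\{\rho(\gamma-\cos b),\ \ \gamma\epsilon(\cos b-\cos\alpha)-\epsilon\rho\cos b\big\}.
$$

The first expression increases with $\rho$ and the second decreases. They agree at

$$
\rho_0=\frac{\epsilon(\cos b-\cos\alpha)}{1-\cos b}.
$$

Hence $\delta\le r(\gamma-\cos b)$, where $r=\min\{\rho,\rho_0\}$. If $b=\alpha$, then $r=0$ and we are done. Assume $b<\alpha$.

*Case 1: $h=0$.* Put $y=1-\cos b$. Since $\gamma-\cos b=y-\epsilon$ and $\epsilon(y-\epsilon)\le y^2/4$,

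$$
\delta\le(\cos b-\cos\alpha)\frac y4\le2\sin\frac{\alpha-b}2\cdot\frac12\sin^2\frac b2\le\xi(b)\le K(\rho)\xi(b).
$$

*Case 2: $h=h^\star$.* Here $\gamma=\cos h$ and $x=\sin h$. With $\mu=(b+h)/2\in(0,m)$,

$$
r(\gamma-\cos b)=\frac{r\sin\mu}{\sin(m-\mu)}\,\xi(b).
$$

If $\mu\le\eta(r)$, this is at most $K(r)\xi(b)\le K(\rho)\xi(b)$. The condition $\mu\le\eta(r)$ is equivalent to $r\le\rho_1$, where

$$
\rho_1:=\frac x{\tan(\mu/2)}-1=\frac{\sin\frac{\alpha-b}4}{\cos\frac m2\,\sin\frac{b+h}4}.
$$

It therefore suffices to show $\rho_0\le\rho_1$ for all $b\in[h,\alpha)$.

At $b=h$ we have $\rho_0=\cos h-\cos\alpha<\cos h=\rho_1$. In general,

$$
\frac{\rho_0}{\rho_1}=2\epsilon\cos\frac m2\cdot\frac{\cos\frac{\alpha-b}4\,\sin\frac{\alpha+b}2\,\sin\frac{b+h}4}{\sin^2\frac b2}.
$$

Since $\cot\frac{b+h}4\le\cot\frac b4=2\cot\frac b2+\tan\frac b4$, the logarithmic derivative of this ratio with respect to $b$ is

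$$
\begin{aligned}
&\tfrac14\tan\tfrac{\alpha-b}4+\tfrac12\cot\tfrac{\alpha+b}2+\tfrac14\cot\tfrac{b+h}4-\cot\tfrac b2\\
&\quad\le\tfrac14\big(\tan\tfrac{\alpha-b}4+\tan\tfrac b4\big)-\tfrac12\big(\cot\tfrac b2-\cot\tfrac{\alpha+b}2\big)\\
&\quad\le\tfrac14\tan\tfrac\alpha4-\tfrac\alpha4<0 .
\end{aligned}
$$

The last line uses the superadditivity of $\tan$ and the bound $\cot'\le-1$. So the ratio stays below one. ∎

*Proof of Lemma 2:* By Claim 1 and $0<\tau\le\sigma$,

$$
\gamma\tau\Big(1+\frac\tau2\Big)\le\frac\tau\sigma\,\rho q .
$$

By Claims 3 and 2,

$$
\sum_kc_k\delta_k\le K(\rho)(\sigma-\tau)\cos w\le\Big(1-\frac\tau\sigma\Big)\rho q .
$$

The sum of these two inequalities is (17). ∎

## Appendix C: Proofs of Theorem 1 and Corollary 1

**Guarantee.** Lemma 2 and (13) give $\Gamma(\mathrm{R1})\ge2-\sec(\alpha/2)$. For equality, take

$$
V_g=1,\qquad a_2=\frac1{2\cos(\alpha/2)},\qquad a_1=1-a_2,\qquad p_1=1,\qquad p_2=0 .
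$$

Then $V^\star=0$, and $\beta_1=0$, $\beta_2=\alpha$ on $(0,1]$. With $\epsilon=\sec(\alpha/2)-1$, we have $\epsilon+a_1+a_2e^{j\alpha}=e^{j\alpha/2}$. So $V=\epsilon$ is an equilibrium, and its ratio in (5) is $1-\epsilon$.

Now decrease $a_1$ by a small $\nu>0$. Then $V=0$ is infeasible. Every equilibrium has $V<1$, and $|V+a_1+a_2e^{j\alpha}|$ increases strictly with $V$. So the only equilibrium is $V=\epsilon+\nu$, whereas Lemma 1 gives $V^\star\le\nu/\cos\alpha$. The same ratio is therefore approached by plants with a unique equilibrium.

**Plants without loss.** If all $p_k/a_k$ are equal, then all $\beta_k$ equal one function $\beta$, and (7) gives $\vartheta\le\beta$. So R1 produces the currents in (8). Every equilibrium with $V>0$ then satisfies $V_g=G(V)$ and is optimal.

If the ratios are not all equal, take $V=\max_kp_k/(a_k\sin\alpha)$. At this voltage some $\beta_k$ is zero and another is positive. Thus $\vartheta(V)>0$, and the currents of R1 differ from the unique maximizer in Lemma 1. For $V_g:=|V+\sum_ka_ke^{j\beta_k}|<G(V)$, they form an equilibrium with $V>V^\star$. ∎

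**Corollary 1.** Let $D=\sum_kd_k$ at an equilibrium of the enlarged plant with $V>0$. The symbols $a_k,\beta_k,S,G$ continue to refer to the original plant.

All angles lie in $[0,\alpha]$, so projection on the direction $\alpha/2$ gives $|D|\ge S$. Each inverter maximizes $\operatorname{Re}d_k$ over an enlarged admissible set, so $\operatorname{Re}D\ge\sum_ka_k\cos\beta_k(V)$. By (14), $V_g=|V+D|\ge G(V)$, and hence $V\le V^\star$.

For a factor $\lambda<\sec(\alpha/2)$, take $a_1=a_2=V_g/2$, $p_1$ large and $p_2=0$. Then $V^\star=0$. In the enlarged plant $|D|=\lambda V_g\cos(\alpha/2)<V_g$, so there is an equilibrium with $V>0$. ∎

## Appendix D: Proof of Theorem 2

Lemma 2 and (13) give $\Gamma(\mathrm{R2})\ge\cos h^\star$. For the converse, let $h=h^\star$ and suppose that some local rule has $\Gamma>\cos h=1-\epsilon$.

Consider two types of inverter with $a_k=a$ and a fixed upper power limit. Type 1 has $p_k=a$ and type 2 has $p_k=0$. For each type $i$, select a response $d=az_i(a)$ that the rule allows at $V=1$. Since $|z_i(a)|\le1$, there is a sequence $a\to0$ along which $z_i(a)\to z_i$ for both types. Any plant built from these types has the equilibrium $V=1$ when $V_g=|1+\sum_kd_k|$. We test three plants.

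**One inverter of type 1.** Here $G(V)=V+a$ on $(0,1]$, so $V_g-V^\star=a$ for small $a$. The ratio in (5) is $(|1+az_1(a)|-1)/a$, which tends to $\operatorname{Re}z_1$. Hence $\operatorname{Re}z_1>\cos h$, and so $|\arg z_1|<h$.

**One inverter of type 2.** Since $\Gamma>0$, we have $|1+az_2(a)|>1$, so $\operatorname{Re}z_2\ge0$. The absorption limit gives $\operatorname{Im}(e^{-j\alpha}z_2)\ge0$. Hence either $z_2=0$ or $\arg z_2\in[\alpha,\pi/2]$.

**A mixed plant.** The two tests imply $\operatorname{Re}(e^{-jm}z_i)\le\cos w$ for $i=1,2$. Let $u=e^{jm}-\epsilon$. It satisfies

$$
\operatorname{Re}(e^{-jm}u)=\cos w,\qquad \sin h<\operatorname{Im}u<\sin\alpha .
$$

So $u$ lies on the open chord from $e^{jh}$ to $e^{j\alpha}$, and $h<\arg u<\alpha$. The segment from $z_1$ to $z_2$ therefore meets the ray through $u$:

$$
t_1z_1+t_2z_2=\lambda u,\qquad t_1,t_2,\lambda\ge0,\quad t_1+t_2=1 .
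$$

Projection on the direction $m$ gives $\lambda\le1$.

Fix $L>1/\epsilon$ and take $\lfloor t_iL/a\rfloor$ inverters of type $i$. Along the sequence, $S\to L$. Since $\operatorname{Re}u>0$,

$$
V_g\to|1+L\lambda u|\le L\,|L^{-1}+u|<L\,|\epsilon+u|=L .
$$

For small $a$ we thus have $V_g<\min\{S,L\}$. Then $V^\star=0$, and the ratio in (5) is $1-1/V_g<1-1/L$. Letting $L\downarrow1/\epsilon$ gives $\Gamma\le1-\epsilon$, a contradiction. ∎

## Appendix E: Proof of Theorem 3

At an equilibrium with $V>0$, all $b_k$ lie in $[0,\alpha]$. So (2) gives $\theta\in[0,\alpha)$, and $b_k=\max\{\theta,\beta_k(V)\}$. Multiplying (2) by $e^{-j\theta}$ and taking imaginary parts shows that $\theta$ solves (7). Hence $V_g=G(V)$, and $V=V^\star$ by Lemma 1. An equilibrium with $V=0$ is trivially optimal.

Conversely, the optimum in Lemma 1 has either $V=0$ or $\theta=\vartheta(V^\star)$. In both cases it is an equilibrium of R3. ∎

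## Appendix F: Proofs of Propositions 1 and 2

**Proposition 1.** Let $v_k$ be the terminal voltage phasor of inverter $k$ and $J_k$ the current that it draws. Let $J_k^0$ be the drawn currents that produce $U^0$. Put $E=U-U^0$ and $F=U^{\rm off}-U^0$. Both vanish at the sources and at ground, and $E$ equals $v_k$ at inverter $k$. With $^*$ denoting conjugation, Kirchhoff's current law summed against $E^*$ (Tellegen's identity) gives

$$
A:=\sum_kv_k^*J_k^0=\sum_ey_e\,\Delta_eF\,(\Delta_eE)^*,\qquad \sum_ey_e|\Delta_eE|^2=A-\sum_kv_k^*J_k .
$$

The first identity implies both $|A|\le\sum_k\overline I_k|v_k|$ and $|A|\le\|E\|\|F\|$.

By (3), $v_k^*J_k=\overline I_k|v_k|e^{-j(\phi+b_k)}$ with $b_k\in[h,\alpha]$; this also holds trivially if $v_k=0$. Multiply the second identity by $e^{j(\phi+m)}$ and take real parts. The rotated admittances have arguments in $[-w,m]$, and $w\le m$. Therefore

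$$
\cos m\,\|E\|^2\le|A|-\cos w\sum_k\overline I_k|v_k|\le(1-\cos w)|A|\le(1-\cos w)\|E\|\|F\| .
$$

Hence $\|E\|\le\epsilon\|F\|$. ∎

**Proposition 2.** Take the time constant as the unit of time. Summing the current equations gives a planar system for $Ve^{j\theta}$:

$$
\dot V=V_g\cos\theta-V-\sum_ka_k\cos b_k,\qquad V\dot\theta=\sum_ka_k\sin b_k-V_g\sin\theta .
$$

The currents stay within their current limits, so the trajectory stays in the disk $|Ve^{j\theta}-V_g|\le S$. This disk lies in the open right half-plane, and the vector field is Lipschitz near it. Almost everywhere, the divergence is

$$
-2-\frac1V\sum_ka_k\big[\partial_V(V\cos b_k)-\partial_\theta\sin b_k\big].
$$

The bracket is positive where $b_k$ is constant and zero where $b_k=\theta$. It is positive by (15) where $b_k=\beta_k(V)$. So the divergence is at most $-2$.

We finish with Bendixson's classical argument. Suppose the limit set contains a point that is not an equilibrium. The trajectory then crosses a short transversal through that point at a sequence of points converging to it. The arc between two consecutive crossings, closed by the transversal segment between them, is a Jordan curve.

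The interior of this curve contains one side of a fixed flow box, so its area is bounded below. The flux through the curve passes only through the segment and tends to zero. This contradicts the divergence theorem. So the limit set consists of equilibria. Under R3, all of them have $V=V^\star$ by Theorem 3. ∎
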